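\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hmeas}{\operatorname{hm}}

\title{On the Failure of Interlacing for Rank-One\\ Non-Hermitian Perturbations of the GUE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We perturb an $N\times N$ GUE matrix by $it$ times a fixed rank-one projection, and ask by how many places the real parts of the new eigenvalues can move past the old ones. If $t$ stays away from $1$ and $|\log t|=o(\log N)$, we show that the largest shift is asymptotic in probability to $\sqrt{\log N/\log(1/q)}$, where $q$ is the elliptic nome of the modulus $\min(t^2,t^{-2})$. The shift is bounded with high probability when $t$ is a fixed nonzero power of $N$. At $t=1$ it has order $\log N$, and this is also the order of its maximum over all $t>0$.
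\end{abstract}

\section{Introduction}
This note determines how much of Weyl's interlacing theorem survives when a GUE matrix receives an anti-Hermitian perturbation of rank one. Let $H$ be the $N\times N$ Hermitian matrix with density proportional to $\exp(-\frac N2\tr H^2)$, let $v$ be a deterministic unit vector, and put
\[W_t=H+it\,vv^*,\qquad t>0.\]
Denote by $\lambda_1\le\ldots\le\lambda_N$ the eigenvalues of $H$, and by $z_1,\ldots,z_N$ those of $W_t$, ordered by their real parts. The \emph{interlacing defect} $\Delta_N(t)$ is the least integer $k\ge0$ such that
\begin{equation}\label{eq:defect}
\lambda_{j-k}\le \Re z_j\le\lambda_{j+k}\quad\text{for all } j,
\end{equation}
where $\lambda_j=-\infty$ for $j<1$ and $\lambda_j=+\infty$ for $j>N$. For a Hermitian perturbation of rank one, the defect is at most $1$.

Sosoe and Smilansky \cite{SS} discovered that a form of interlacing holds for random tournament matrices, which are non-Hermitian rank-one perturbations. They traced it to a general mechanism, and proved the corresponding statement for the GUE \cite[Section 9]{SS}. In our normalization, it says that for $t=\sqrt N$, any fixed number of consecutive bulk eigenvalues of $H$ interlace with real parts of eigenvalues of $W_t$, with probability tending to one. One would like to extend this to the whole spectrum and to weaker perturbations, allowing if necessary a bounded shift as in \eqref{eq:defect}.

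Our first result shows where such an extension must stop. Let $K(r)=\int_0^{\pi/2}(1-r^2\sin^2\theta)^{-1/2}\dd\theta$, and let
\[\mu(r)=\frac\pi2\,\frac{K(\sqrt{1-r^2})}{K(r)},\qquad 0<r<1,\]
be the Gr\"otzsch modulus. The elliptic nome of $r$ is $e^{-2\mu(r)}$.

\begin{theorem}\label{thm1}
Let $t=t_N>0$ and $\tau=\min(t,1/t)$.
\begin{enumerate}
\item If $\inf_N|t-1|>0$ and $|\log t|=o(\log N)$, then
\[\Delta_N(t)\,\sqrt{\frac{2\mu(\tau^2)}{\log N}}\longrightarrow1\quad\text{in probability.}\]
\item If $N^{a}\le1/\tau\le N^{1/a}$ for a fixed $a>0$, there is a constant $C(a)$ such that $\Delta_N(t)\le C(a)$ with probability tending to one.
\end{enumerate}
\end{theorem}

For example, if $t\to\infty$ more slowly than every power of $N$, then
\[\Delta_N(t)=\Big(\frac12+o(1)\Big)\sqrt{\frac{\log N}{\log t}}\]
in probability. A polynomially large coupling, like the one in \cite{SS}, thus gives interlacing of the whole spectrum up to a bounded shift, and no coupling of subpolynomial growth does.

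The factor $\mu(\tau^2)$ tends to zero as $t\to1$. At $t=1$ the defect has a different order of magnitude, which is the largest possible.

\begin{theorem}\label{thm2}
There are constants $c,C>0$ such that, with probability tending to one,
\[c\log N\le\Delta_N(1)\le\sup_{t>0}\Delta_N(t)\le C\log N.\]
\end{theorem}

The two lower bounds have different causes. In Theorem \ref{thm1}, a defect $k$ is produced by about $2k$ eigenvalues of $W_t$ lying almost on one vertical line. In Theorem \ref{thm2}, it is accumulated over order $\log N$ dyadic scales of distance from the real axis.

The matrix $W_t$ is a standard model of chaotic scattering, and has been much studied; see the survey \cite{For}, which also records that interlacing is restored as $t\to\infty$ with $N$ fixed. Fyodorov and Khoruzhenko \cite{FK} found the joint eigenvalue density and the determinantal bulk limit, and Kozhan \cite{Koz} extended the density to all $\beta$. The outlier which appears for $t>1$, and the heights of the other eigenvalues, are treated by O'Rourke and Wood \cite{OW}, Rochet \cite{Ro}, Dubach and Erd\H os \cite{DE}, and Fyodorov, Khoruzhenko and Poplavskyi \cite{FKP}. We know of no earlier determination of the order of $\Delta_N(t)$ for any fixed $t$. Theorem \ref{thm1} cannot be obtained by comparing each spectrum with the semicircle law, since the counting function of $H$ itself deviates from that law by order $\log N$ \cite{CFLW}.

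Our proofs use the Gaussian structure, and we make no claim about other Wigner matrices or about tournaments. It would be interesting to know whether the constant in Theorem \ref{thm1} is universal, and whether $\Delta_N(1)/\log N$ converges.

\subsection{Organization of the paper}
In Section \ref{sec:winding} we express the defect as a winding number, and as a linear statistic of the $z_j$. Section \ref{sec:model} introduces a determinantal process which can replace the $z_j$; the comparison is Proposition \ref{prop:compare}. Theorem \ref{thm1} is proved in Section \ref{sec:thm1}, and Theorem \ref{thm2} in Sections \ref{sec:critical} and \ref{sec:uniform}. The proof of Proposition \ref{prop:compare} is deferred to Section \ref{sec:compare}. The elliptic integrals enter through the eigenvalues of a Carleman operator, which are estimated in Appendix \ref{sec:carleman}.

\section{The defect as a winding number}\label{sec:winding}
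We call a sequence $t=t_N$ \emph{noncritical} if $\inf_N|t-1|>0$ and $|\log t|=O(\log N)$. The constants $c,C>0$ may depend on these two bounds and on other fixed parameters. We always take $N$ large, and ``with high probability'' means with probability $1-o(1)$. By unitary invariance we may take $v=e_1$. Set
\[\zeta_j=Nz_j,\qquad D(x)=\#\{j:N\lambda_j\le x\}-\#\{j:\Re\zeta_j\le x\},\]
so that $\Delta_N(t)=\sup_x|D(x)|$. Three scales are used throughout:
\[h_0=\exp\big((\log\log N)^3\big),\qquad h=N^{3/4},\qquad\kappa=N^{-1/20}.\]

\subsection{Estimates on $H$}
Let $f(z)=v^*(H-z)^{-1}v$, and let $m_{sc}$ be the Stieltjes transform of the semicircle density $\rho_{sc}$. By the local semicircle law \cite[Theorem 2.1]{EYY}, with high probability $\|H\|<3$ and
\begin{equation}\label{eq:locallaw}
|f(z)-m_{sc}(z)|\le\frac{(\log N)^{C\log\log N}}{\sqrt{N\Im z}},\qquad|\Re z|\le5,\quad h_0/N\le\Im z\le10.
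\end{equation}
In particular $D(x)=0$ for $|x|\ge3N$. By \cite{CFLW}, with high probability,
\begin{equation}\label{eq:rigidity}
\sup_{E\in\R}\Big|\#\{j:\lambda_j\le E\}-N\int_{-\infty}^E\rho_{sc}\Big|\le C\log N.
\end{equation}

\subsection{The winding formula}
Almost surely $v$ is cyclic for $H$. Then the $\lambda_j$ are distinct poles of $f$, and $\Im z_j>0$ for all $t>0$. Since $\det(W_t-z)=\det(H-z)(1+itf(z))$, we have
\[B(\zeta):=\prod_{j=1}^N\frac{\zeta-\zeta_j}{\zeta-\overline{\zeta_j}}=\frac{1+itf(\zeta/N)}{1-itf(\zeta/N)}.\]
On the real line $B=e^{2\pi i\vartheta}$, where
\[\vartheta(x)=\sum_j\Big(\frac12+\frac1\pi\arctan\frac{x-\Re\zeta_j}{\Im\zeta_j}\Big)\]
increases from $0$ to $N$. As $B=-1$ at the poles of $f$, we get $\vartheta(N\lambda_j)=j-\frac12$. Hence, if $x$ is not one of the $\Re\zeta_j$,
\begin{equation}\label{eq:linear}
\Big|D(x)-\sum_j\varphi(\zeta_j-x)\Big|\le\frac12,\qquad\varphi(a+iy):=\frac1\pi\arctan\frac ya.
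\end{equation}
The increment of $\arg B$ along the segment from $x$ to $x+i\eta$ is $-2\pi\sum_j\varphi_\eta(\zeta_j-x)$, where
\begin{equation}\label{eq:phieta}
\varphi_\eta(a+iy)=\frac1{2\pi}\int_{-y}^y\Big(\frac a{a^2+s^2}-\frac a{a^2+(s+\eta)^2}\Big)\dd s.
\end{equation}
Note that $\varphi_\infty=\varphi$. The function $\varphi_\eta$ has the sign of $a$, and the integrand is at most $(s+\eta)^2/a^3$ for $a>0$. Therefore $\varphi_{h_0}\le\chi$, where
\[\chi(a+iy):=\mathbf 1_{a>0}\min\Big\{\frac1\pi\arctan\frac ya,\ \frac{y(y+h_0)^2}{a^3}\Big\}.\]

The statements about heights in the next lemma are variants of results in \cite{OW,Ro,DE}.

\begin{lemma}\label{lma:local}
The following hold with high probability.
\begin{enumerate}
\item Let $t$ be noncritical. If $t<1$, all $\Im\zeta_j$ are less than $h_0$. If $t>1$, there is exactly one exception $\zeta_*$, and $Nt-\Im\zeta_*=(1+o(1))N/t$. In both cases, for every real $x$ other than the $\Re\zeta_j$,
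\begin{equation}\label{eq:chi}
D(x)\le C+\sum_{j:\,\Im\zeta_j<h_0}\chi(\zeta_j-x).
\end{equation}
\item If $t=1$, all $\Im\zeta_j$ are less than $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $z=E+ih_0/N$, and let $E$ run over $\R$. We have $\Re(1-itf)>0$ throughout. Fix a small $\delta>0$. By \eqref{eq:locallaw} and $\|H\|<3$, the quantity $\Im(1+itf)=t\Re f$ is positive for $E\le-\delta$ and negative for $E\ge\delta$. For $|E|\le\delta$, $f$ is close to $i$, so $\Re(1+itf)$ has the sign of $1-t$. Thus $1+itf$ has winding number $0$ if $t<1$ and $1$ if $t>1$, and this is the number of eigenvalues above the line. Moreover, $\arg B$ has bounded increment along every part of the line.

Apply the argument principle to $B$ in $\{\Re\zeta<x,\ 0<\Im\zeta<h_0\}$. It gives
\[\#\{j:\Re\zeta_j\le x\}=\vartheta(x)-\sum_j\varphi_{h_0}(\zeta_j-x)+O(1),\]
and \eqref{eq:chi} follows.

To locate $z_*=\zeta_*/N$, we may pass to a subsequence on which $t$ converges in $(1,\infty]$. If the limit is finite, Hurwitz's theorem gives $z_*=i(t-1/t)+o(1)$, because $m_{sc}(i(t-1/t))=i/t$. If $t\to\infty$, then $z_*=it+O(1)$. Let $H'$ be the $(1,1)$ minor of $H$, and $p$ the first column without its first entry. The Schur complement formula reads $z_*=H_{11}+it-p^*(H'-z_*)^{-1}p$. Its imaginary part gives $t-\Im z_*=|p|^2t^{-1}(1+O(1/t))$, and $|p|\to1$ in probability.

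(2) Here $f(z_j)=i$, $|\Re z_j|<3$ and $\Im z_j\le1$. The identity $m_{sc}^2+1=-zm_{sc}$ gives $|m_{sc}(z_j)-i|\ge c|z_j|$. By \eqref{eq:locallaw}, $\Im z_j\le N^{-1/3+o(1)}$.
\end{proof}

\section{A determinantal model}\label{sec:model}
\subsection{The model}
Write the unordered eigenvalues as $z_j=x_j+itw_j$, where $w$ lies in the simplex $\{w_j>0,\ \sum w_j=1\}$. By \cite{FK,Koz}, the density of $(x,w)$ is
\begin{equation}\label{eq:density}
p_t(x,w)=C_N\,e^{-Nt^2/2}\prod_{j<k}|z_j-z_k|^2\prod_je^{-\frac N2\Re(z_j^2)},
\end{equation}
with $C_N$ independent of $t$. We shall replace the constraint $\sum\Im z_j=t$ by an exponential weight. Put
\[S=\{\zeta:0<\Im\zeta<h\},\qquad\mathcal V=\{p(\zeta)e^{-\zeta^2/4N}:p\text{ a polynomial},\ \deg p<N\}.\]
Let $V\subset\mathcal V$ be a subspace of dimension $M\ge N-1$, with basis $F_1,\ldots,F_M$. For $1+\kappa\le g\le N^{O(1)}$, let $\Q=\Q_{V,g}$ be the probability measure on $S^M$ with density proportional to
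\begin{equation}\label{eq:Q}
|\det(F_k(\zeta_j))|^2e^{-2gY},\qquad Y=\sum_j\Im\zeta_j.
\end{equation}
This is the determinantal process associated with the orthogonal projection $\Pi$ of $L^2(S)$ onto $e^{ig\zeta}V$.

We use the following standard facts \cite{HKPV}. For bounded real $\psi$,
\begin{equation}\label{eq:dpp}
\E^\Q\prod_j(1+\psi(\zeta_j))=\det(1+\Pi\psi\Pi),\qquad\Var\sum_j\psi(\zeta_j)=\|(1-\Pi)\psi\Pi\|_{HS}^2.
\end{equation}
The number of points in a set $T$ is distributed as a sum of independent Bernoulli variables, whose means are the eigenvalues of $\Pi\mathbf 1_T\Pi$.

Let $\mathcal Z$ be the configuration of those scaled eigenvalues of $W_t$ which lie in $S$. For a set $\mathcal E$ of configurations in $S$, let $\mathcal E^{\epsilon}$ consist of the configurations in $S$ obtained from one in $\mathcal E$ by multiplying all imaginary parts by a common factor $e^r$, $|r|\le\epsilon$.

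\begin{proposition}[Comparison]\label{prop:compare}
The following estimates hold uniformly in $\mathcal E$.
\begin{enumerate}
\item Let $t$ be noncritical, and $g_t=(t+1/t)/2$. There is a sequence $\epsilon_N\to0$ such that
\[\PP(\mathcal Z\in\mathcal E)\le C\sup_{V}\ \sup_{|g/g_t-1|\le\epsilon_N}\Q_{V,g}\big(\mathcal E^{1/\sqrt N}\big)+o(1).\]
\item If $t=1$, then
\[\PP(\mathcal Z\in\mathcal E)\le e^{CN\kappa}\,\Q_{\mathcal V,1+\kappa}\big(\mathcal E^{3\sqrt\kappa}\big)^{1/2}+o(1).\]
\end{enumerate}
\end{proposition}

The proof appears in Section \ref{sec:compare}.

\subsection{Band-limited functions}
Let $\C_+$ be the upper half-plane. For $0<b<g$, let $\mathcal B(g,b)\subset L^2(\C_+)$ be the space of functions
\begin{equation}\label{eq:band}
G(\zeta)=\frac1{\sqrt{2\pi}}\int_{g-b}^{g+b}\gamma(u)e^{iu\zeta}\dd u,\qquad\|G\|_{L^2(\C_+)}^2=\int_{g-b}^{g+b}\frac{|\gamma(u)|^2}{2u}\dd u.
\end{equation}
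It is invariant under real translations. Up to scaling, its reproducing kernel is the limiting kernel of \cite{FK}. The next lemma compares $e^{ig\zeta}\mathcal V$ with these spaces in both directions. Put $b_N=1+\kappa/2$.

\begin{lemma}\label{lma:band}
\begin{enumerate}
\item There is a linear map $G\mapsto G_0$ from $e^{ig\zeta}\mathcal V$ to $\mathcal B(g,b_N)$ with
\[\|G_0\|^2_{L^2(\C_+)}\le\tfrac32\|G\|^2_{L^2(S)},\qquad\|G-G_0\|_{L^2(S)}\le e^{-\sqrt N}\|G\|_{L^2(S)}.\]
\item Let $\kappa\le\delta<1$, $|x_0|\le\delta N$ and $G\in\mathcal B(g,1-\delta)$. The distance in $L^2(S)$ from
\[\widetilde G(\zeta)=G(\zeta-x_0)e^{-(\zeta-x_0)^2/4N}\]
to $e^{ig\zeta}\mathcal V$ is at most $e^{-\sqrt N}\|G\|_{L^2(\C_+)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The unitary Fourier transforms $\widehat F$ of the $F\in\mathcal V$ are the functions $p(u)e^{-Nu^2}$, $\deg p<N$. The determinantal process of this space is the spectrum of $H/2$. Hence $|\widehat F(u)|^2$ is at most $\|\widehat F\|_2^2$ times the one-point function of that spectrum. The bound $\E\tr e^{sH}\le N\exp(2|s|+s^2/2N)$ of \cite{HT} gives
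\begin{equation}\label{eq:HT}
\int e^{s|u|}|\widehat F(u)|^2\dd u\le2N\exp\Big(s+\frac{s^2}{8N}\Big)\|\widehat F\|_2^2,\qquad s\ge0.
\end{equation}
Taking $s=2N\kappa$, we find
\begin{equation}\label{eq:tail}
\int_{|u|>b_N}e^{2h|u|}|\widehat F(u)|^2\dd u\le2Ne^{2hb_N-N\kappa^2/2}\|\widehat F\|_2^2\le e^{-N^{5/6}}\|\widehat F\|_2^2.
\end{equation}
For $G=e^{ig\zeta}F$, Plancherel's theorem gives
\begin{equation}\label{eq:omega}
\|G\|_{L^2(S)}^2=\int|\widehat F|^2\omega,\qquad\omega(u)=\int_0^he^{-2(g+u)y}\dd y.
\end{equation}
We have $\omega(u)=(1+o(1))/(2(g+u))$ on $[-b_N,b_N]$, and $\omega(u)\le he^{2h|u|}$ everywhere. Define $G_0$ by restricting $\widehat F$ to $[-b_N,b_N]$. Both bounds follow from \eqref{eq:tail} and \eqref{eq:omega}.

(2) Let $\Phi_0,\Phi_1,\ldots$ be the orthonormal Hermite functions in $L^2(\R)$, scaled so that the first $N$ span $\mathcal V$. For $|u|\le1-\delta$, consider the coherent state
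\[\exp\big(iu(\zeta-x_0)-(\zeta-x_0)^2/4N\big).\]
The squared moduli of its coefficients in this basis are $\sqrt{2\pi N}$ times the Poisson probabilities with mean $Nu^2+x_0^2/4N\le(1-\delta/2)N$. For $n\ge N$, the $n$th probability is at most $e^{-n\delta^2/8}$. On the other hand, \eqref{eq:HT} with $n+1$ in place of $N$ gives, after rescaling, $\|\Phi_n\|_{L^2(S)}\le e^{Chn/N}$ for $n\ge N$. Since $\delta^2\ge N^{-1/10}\gg h/N$, the terms with $n\ge N$ have total norm at most $\exp(-cN^{9/10})$ in $L^2(S)$. Multiply by $e^{ig(\zeta-x_0)}\gamma(g+u)$ and integrate over $u$, using $\|\gamma\|_1\le C\sqrt g\,\|G\|$.
\end{proof}

The same estimate controls clusters of eigenvalues of $H$.

\begin{lemma}\label{lma:cluster}
Let $w=w_N\to0$. With high probability, no interval of length $w$ contains more than $2+2\sqrt{\log N/\log(1/w)}$ of the points $N\lambda_j$.
\end{lemma}

\begin{proof}
These points form the determinantal process of $\mathcal V\subset L^2(\R)$. By \eqref{eq:tail}, $|F^{(k)}(x)|/k!\le\int e^{|u|}|\widehat F|\le C\|F\|_2$ for all $k$ and all real $x$. Thus all divided differences are functionals of norm at most $C$ on $\mathcal V$. The $m$-point function is the Gram determinant of $m$ point evaluations. Passing to divided differences and using Hadamard's inequality bounds it by $C^m\prod_{j<k}|x_j-x_k|^2$.

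Cover $[-3N,3N]$ by $O(N/w)$ intervals of length $2w$, each overlapping the next by half. For $m\ge2$, the probability that one of them contains $m$ points is at most
\[(CN/w)\,C^m(2w)^{m^2}\le CNw^{m^2/2}.\qedhere\]
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec:thm1}
In this section $V$ and $g$ range as in Proposition \ref{prop:compare} (1), so $g\ge1+c$. All estimates are uniform in them. Let $\mathcal C$ be the positive operator on $L^2[g-b,g+b]$ with kernel $1/(u+u')$, and let $s_1\ge s_2\ge\ldots$ be its eigenvalues. It measures the size of \eqref{eq:band} on a vertical line:
\begin{equation}\label{eq:vertical}
\int_0^\infty|G(iy)|^2\dd y=\frac1{2\pi}\langle\gamma,\mathcal C\gamma\rangle.
\end{equation}

\begin{lemma}\label{lma:carleman}
Let $1/2\le b\le2$, $g\ge1$, $b/g\le1-c$ and $\mu=\mu(b/g)$. For all $m\ge0$ and $n\ge C$,
\[s_{m+1}\le Ce^{-2\mu m},\qquad s_1\cdots s_n\ge\exp\big(-\mu n^2-Cn(\mu+\log n)\big).\]
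\end{lemma}

This is proved in Appendix \ref{sec:carleman}. We recall from \cite[Chapter 5]{AVV} that $\mu(r)-\log(1/r)$ lies in $(0,\log4)$ and tends to $\log4$ as $r\to0$, and that
\begin{equation}\label{eq:landen}
\mu(r)=2\mu\Big(\frac{2\sqrt r}{1+r}\Big),\qquad\mu(r)\,\mu\Big(\frac{1-r}{1+r}\Big)=\frac{\pi^2}2.
\end{equation}
Thus $\mu(b/g)$ is comparable to $\log(2g)$. The ratio $\mu(b/g)/\mu(1/g_t)$ tends to $1$ as $b\to1$ and $g/g_t\to1$, uniformly in $g_t\ge1+c$. Finally, $4\mu(1/g_t)=2\mu(\tau^2)$. In Part (1) we must therefore show that $\Delta_N(t)$ is asymptotic to $\sqrt{\log N/(4\mu(1/g_t))}$.

\subsection{The lower bound}
Fix $b\in(1/2,1)$ and a small $\epsilon>0$. Put
\[\mu=\mu(b/g_t),\qquad n=\big\lfloor(1-\epsilon)\sqrt{(\log N)/\mu}\big\rfloor,\qquad w=e^{-\mu\sqrt n}.\]
Under the assumptions of Part (1), $n\to\infty$, $gw\to0$, $w=N^{-o(1)}$ and $\mu(b/g)=(1+o(1))\mu$.

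\medskip\noindent\emph{One strip.} Let $|x_0|\le(1-b)N$ and $T=\{\zeta\in S:|\Re\zeta-x_0|<w\}$. For $\gamma\in L^2[g-b,g+b]$, define $G$ by \eqref{eq:band} with $\gamma(u)e^{uw}$ in place of $\gamma(u)$. Let $\widetilde G$ be as in Lemma \ref{lma:band} (2).

On $S$, the Gaussian factor in $\widetilde G$ has modulus at most $e^{(g-b)\Im\zeta/2}$. Hence $\|\widetilde G\|_{L^2(S)}\le C\|\gamma\|_2$. On the line $\Re\zeta=x_0$ that factor is at least $1$. The sub-mean value inequality on discs of radius $w$, together with \eqref{eq:vertical}, gives
\[\int_T|\widetilde G|^2\ge w\int_w^{h-w}|G(iy)|^2\dd y\ge\frac w{2\pi}\Big(\langle\gamma,\mathcal C\gamma\rangle-e^{-\sqrt N}\|\gamma\|_2^2\Big).\]

Let $m\le n+1$, and let $\gamma$ range over the span of the first $m$ eigenvectors of $\mathcal C$. Lemma \ref{lma:carleman} implies $s_m\ge N^{-2}$. By Lemma \ref{lma:band} (2), the projection $U$ of $\widetilde G$ on $e^{ig\zeta}\mathcal V$ therefore satisfies
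\[\int_T|U|^2\ge cws_m\|\gamma\|_2^2\ge c'ws_m\|U\|^2.\]
These functions $U$ form a space of dimension $m$, and $V$ has codimension at most one. By the min-max principle, the $m$th eigenvalue of $\Pi\mathbf 1_T\Pi$ is at least $cws_{m+1}$ for $m\le n$. Consequently,
\begin{equation}\label{eq:onestrip}
\Q(T\text{ contains at least }n\text{ points})\ge(cw)^ns_2\cdots s_{n+1}\ge e^{-(1+o(1))\mu n^2}\ge N^{-1+\epsilon}.
\end{equation}

\medskip\noindent\emph{Many strips.} There are at least $cN$ disjoint strips of this kind. Determinantal processes with Hermitian kernel are negatively associated \cite{Ly}. In particular, for decreasing events depending on disjoint regions, the probability of the intersection is at most the product of the probabilities. So the $\Q$-probability that every strip has fewer than $n$ points is at most $\exp(-cN^\epsilon)$.

This event depends only on the real parts. By Proposition \ref{prop:compare} (1), with high probability some interval of length $2w$ contains $n$ of the numbers $\Re\zeta_j$. By Lemma \ref{lma:cluster}, it contains only $O(n^{3/4})$ of the $N\lambda_j$. Thus $D$ decreases by at least $n-O(n^{3/4})$ across it, and
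\[\Delta_N(t)\ge(1-o(1))\,n/2.\]
Letting $\epsilon\to0$ and $b\to1$ proves the lower bound in Part (1).

\subsection{The upper bound}
We now show that no other arrangement of eigenvalues produces a given defect more cheaply.

\begin{proposition}\label{prop:upper}
Let $\mu=\mu(b_N/g)$. For every real $x$ and every integer $1\le k\le\log N$,
\[\Q\Big(\sum_j\chi(\zeta_j-x)\ge k\Big)\le\exp\Big(-4\mu k^2+Ck\big(\mu+\log k+\tfrac\mu g\log h_0\big)\Big).\]
\end{proposition}

\begin{proof}
Put $\Lambda=8\mu k$ and $\psi=e^{\Lambda\chi}-1$, so that $0\le\psi\le\exp(C\log^2N)$. Let $P$ be the orthogonal projection of $L^2(\C_+)$ onto $\mathcal B(g,b_N)$. In the notation of Lemma \ref{lma:band} (1), $|G|^2\le2|G_0|^2+2|G-G_0|^2$. That lemma, the min-max principle, translation invariance and \eqref{eq:dpp} give
\[\E^\Q\exp\Big(\Lambda\sum_j\chi(\zeta_j-x)\Big)\le2\det(1+3P\psi P).\]
Let $\alpha=g-b_N\ge cg$ and $R=\Lambda/\alpha\le Ck$. Write $\psi=\psi_1+\psi_2$, where $\psi_1=\psi\mathbf 1_{|\zeta|\le R}$. Then
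\begin{equation}\label{eq:split}
\det(1+3P\psi P)\le\det(1+3P\psi_1P)\,\exp(3\tr P\psi_2P).
\end{equation}

\medskip\noindent\emph{The far part.} Let $\zeta=a+iy$. The kernel of $P$ satisfies
\[P(\zeta,\zeta)=\frac1\pi\int_{g-b_N}^{g+b_N}ue^{-2uy}\dd u\le Cge^{-2\alpha y}.\]
For $|\zeta|>R$ we have $\Lambda\chi\le\Lambda y/|\zeta|\le\alpha y$, so $\psi_2\le\Lambda\chi e^{\alpha y}$. Splitting at $a=y$ and $a=y+h_0$ shows that $\int\chi(a+iy)\dd a\le y(2+\log(1+h_0/y))$. Hence
\begin{equation}\label{eq:far}
\tr P\psi_2P\le C\frac\Lambda g\log(gh_0)\le Ck\Big(1+\frac\mu g\log h_0\Big).
\end{equation}

\medskip\noindent\emph{The near part.} Let $\ell_1\ge\ell_2\ge\ldots$ be the eigenvalues of $P\psi_1P$. A function $G\in\mathcal B(g,b_N)$ belongs to the Hardy space $H^2(\C_+)$, so $e^{s/2}G(e^s)$ belongs to the Hardy space of the strip $0<\Im s<\pi$. By the $L^2$ three lines theorem,
\[I(\theta)=\int_0^\infty|G(re^{i\theta})|^2\dd r\]
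is log-convex. Thus $e^{\Lambda\theta/\pi}I(\theta)$ takes its maximum over $[0,\pi/2]$ at an endpoint. The function $\chi$ is supported in the first quadrant, where $\chi(re^{i\theta})\le\theta/\pi$. Using \eqref{eq:vertical}, we obtain
\[\int\psi_1|G|^2\le R\int_0^{\pi/2}e^{\Lambda\theta/\pi}I(\theta)\dd\theta\le2R\big(\|\gamma\|_2^2+e^{\Lambda/2}\langle\gamma,\mathcal C\gamma\rangle\big).\]
Since $\|\gamma\|_2^2\le Cg\|G\|^2$, Lemma \ref{lma:carleman} gives
\begin{equation}\label{eq:ell}
\ell_{m+1}\le Ckg\big(1+e^{4\mu k-2\mu m}\big),\qquad m\ge0.
\end{equation}

For large $m$, we use instead the subspace of those $G$ which vanish to order $m$ at $0$. The $j$th derivative of $e^{-ig\zeta}G$ at $0$ is at most $C2^j\|\gamma\|_2$ in modulus. On the support of $\psi_1$, this gives
\[|G|\le C\|\gamma\|_2\sum_{j\ge m}(2eR/j)^j.\]
Now $R\le Ck\mu/g\le Cke^{-\mu/2}$, because $\mu\le\log(4g)$. If $m\ge C_1k$, with $C_1$ a large constant, it follows that $\ell_{m+1}\le Cgk^2e^{4\mu k-\mu m}$. These eigenvalues have a bounded sum. Using \eqref{eq:ell} for $m<C_1k$, we get
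\begin{align*}
\log\det(1+3P\psi_1P)&\le\sum_{m=0}^{2k}(4\mu k-2\mu m)+Ck\log(2gk)\\
&\le4\mu k^2+Ck(\mu+\log k).
\end{align*}
Combine this with \eqref{eq:split} and \eqref{eq:far}, and apply Markov's inequality, noting that $\Lambda k=8\mu k^2$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm1}]
For Part (1), fix $\epsilon>0$, and take
\[k=\Big\lceil(1+\epsilon)\sqrt{\frac{\log N}{4\mu(1/g_t)}}\Big\rceil,\qquad w=e^{-\mu(1/g_t)\sqrt k}=N^{-o(1)}.\]
Here $k\to\infty$ and $k\le C\sqrt{\log N}$, so the bound in Proposition \ref{prop:upper} is at most $N^{-1-\epsilon}$. Take a union bound over a grid of mesh $w$ covering $[-3N,3N]$. Multiplying the imaginary part by $e^r$ changes $\chi$ by a factor between $e^{-3|r|}$ and $e^{3|r|}$. Hence Proposition \ref{prop:compare} (1) and \eqref{eq:chi} show that, with high probability, $D\le k+C$ on the grid.

Between consecutive grid points, $D$ increases by at most the number of $N\lambda_j$ in the cell. This is $O(k^{3/4})$ by Lemma \ref{lma:cluster}. Thus $\sup D\le(1+o(1))k$. Since $-W_t^*$ has the form $W_t$ with $H$ replaced by $-H$, the variables $\sup(-D)$ and $\sup D$ have the same law. This completes Part (1).

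In Part (2), $\mu\ge c\log N$ and $(\mu/g)\log h_0\to0$. For a large constant $k$, the bound in Proposition \ref{prop:upper} is at most $N^{-3}$. Repeat the argument with $w=1/N$.
\end{proof}

\section{Proof of Theorem \ref{thm2}: the lower bound}\label{sec:critical}
Let $t=1$, $\Q=\Q_{\mathcal V,1+\kappa}$ and $L=N^{1/200}$. For integers $|\nu|\le N/(2L^4)$, put
\[x_\nu=2\nu L^3,\qquad I_\nu=(x_\nu,x_\nu+L],\qquad S_\nu=\{\zeta\in S:|\Re\zeta-x_\nu|<L^3\}.\]
The windows $S_\nu$ are disjoint. Writing $\hmeas(\zeta,I)$ for harmonic measure in $\C_+$, define
\[\psi_\nu(\zeta)=\varphi(\zeta-x_\nu)-\varphi(\zeta-x_\nu-L)=\mathbf 1_{I_\nu}(\Re\zeta)-\hmeas(\zeta,I_\nu),\qquad X_\nu=\sum_{\zeta_j\in S_\nu}\psi_\nu(\zeta_j).\]

\begin{lemma}\label{lma:deviation}
There is $c_1>0$ such that $\Q(|X_\nu|\ge c_1\log N)\ge L^{-1/2}$ for every $\nu$.
\end{lemma}

Assuming the lemma, we first derive the lower bound. Let $\mathcal N$ be the number of $\nu$ with $|X_\nu|\ge c_1\log N$. Then $\E^\Q\mathcal N\ge cNL^{-9/2}$. Adding or deleting a point changes $\mathcal N$ by at most one. For such a function of a determinantal process with $N$ points, \cite[Theorem 3.5]{PP} bounds the probability of a deviation $a$ from the mean by $5\exp(-a^2/(16(a+2N)))$. For any fixed $C_2$, we conclude that
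\begin{equation}\label{eq:PP}
\Q(\mathcal N\le C_2NL^{-5})\le5\exp(-cNL^{-9}).
\end{equation}

Now return to the matrix. Suppose that $\Delta_N(1)\le\frac{c_1}3\log N$, and that \eqref{eq:rigidity} and Lemma \ref{lma:local} (2) hold. By \eqref{eq:linear}, $|\sum_j\psi_\nu(\zeta_j)|\le2\Delta_N(1)+1$. Since $\sum_j\Im\zeta_j=N$,
\[\sum_\nu\sum_{\zeta_j\notin S_\nu}|\psi_\nu(\zeta_j)|\le\sum_j\ \sum_{\nu:\,|\Re\zeta_j-x_\nu|\ge L^3}\frac{CL\,\Im\zeta_j}{|\Re\zeta_j-x_\nu|^2}\le C_2NL^{-5}.\]
So $|X_\nu|\le2\Delta_N(1)+2$ for all but $C_2NL^{-5}$ indices $\nu$.

Multiplying the imaginary parts by $e^r$ changes each harmonic measure by a factor between $e^{-|r|}$ and $e^{|r|}$. Also, $\sum_j\hmeas(\zeta_j,I_\nu)=\vartheta(x_\nu+L)-\vartheta(x_\nu)\le CL$ by \eqref{eq:rigidity}. If $|r|\le3\sqrt\kappa$ and the new configuration lies in $S$, each $X_\nu$ changes by $O(L\sqrt\kappa)=o(1)$, so the new configuration has $\mathcal N\le C_2NL^{-5}$. Proposition \ref{prop:compare} (2) and \eqref{eq:PP} now give
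\[\PP\Big(\Delta_N(1)\le\frac{c_1}3\log N\Big)\le C\exp\big(CN\kappa-cNL^{-9}\big)+o(1).\]
This tends to zero, because $\kappa=L^{-10}$.

\begin{proof}[Proof of Lemma \ref{lma:deviation}]
Write $X=X_\nu$, $\psi=\psi_\nu\mathbf 1_{S_\nu}$ and $\sigma^2=\Var X$. Note that $|\psi|\le1$.

\medskip\noindent\emph{Lower bound for the variance.} Fix a function $G_1$ of the form \eqref{eq:band}, of norm one, with $\gamma$ smooth and supported in $[1,2]$. Then $|G_1(\zeta)|\le C(1+|\zeta|)^{-10}e^{-\Im\zeta}$. For $\ell$ a power of two in $[2,\sqrt L]$, put $G_\ell(\zeta)=\ell^{-1}G_1(\zeta/\ell)$. These functions have disjoint frequency supports, so they are orthonormal. They all lie in $\mathcal B(1+\kappa,1-1/L)$.

On $S$ we have $|e^{-\zeta^2/4N}-1|\le N^{-1}|\zeta|^2e^{\Im\zeta/\ell}$. By Lemma \ref{lma:band} (2) with $\delta=1/L$, there are $U_\ell$ in the range of $\Pi$ with
\[\|U_\ell\mathbf 1_S-G_\ell(\cdot-x_\nu)\|_{L^2(\C_+)}\le N^{-1/2}.\]
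Their Gram matrix has norm at most $2$. By \eqref{eq:dpp},
\[\sigma^2\ge\frac12\sum_\ell\|(1-\Pi)\psi U_\ell\|^2.\]

Restrict the $\ell$th norm to the disc of radius $\ell/2$ about $x_\nu+i\ell$. On this disc $\Pi\psi U_\ell$ is holomorphic, and $\psi=\varphi(\cdot-x_\nu)+O(\ell/L)$. Since $\varphi$ is invariant under dilations, the norm is at least $d-o(1)$, where $d$ is the distance from $\varphi G_1$ to the holomorphic functions in $L^2(\{|\zeta-i|<1/2\})$. We have $d>0$, since otherwise the real nonconstant function $\varphi$ would be meromorphic. Therefore $\sigma^2\ge c\log N$.

\medskip\noindent\emph{Tilting.} The following argument is related to the Laplace transform bounds of Breuer and Duits \cite{BD}. Let $\Gamma(\theta)=\log\E^\Q e^{\theta X}$. The measure $\Q_\theta=e^{\theta X-\Gamma(\theta)}\Q$ is determinantal. Its projection $\Pi_\theta$ has range $T\operatorname{Ran}\Pi$, where $T$ is multiplication by $e^{\theta\psi/2}$. As $T$ commutes with $\psi$,
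\[(1-\Pi_\theta)\psi\Pi_\theta=(1-\Pi_\theta)\,T\,\big[(1-\Pi)\psi\Pi\big]\,T^{-1}\Pi_\theta.\]
The same holds with $\Pi$ and $\Pi_\theta$ exchanged and $T$ inverted. By \eqref{eq:dpp},
\[e^{-2}\sigma^2\le\Gamma''(\theta)\le e^2\sigma^2,\qquad|\theta|\le1.\]

Changing the sign of $\psi$ if necessary, assume $\Gamma'(0)\ge0$. For $0<\theta\le1$, Chebyshev's inequality gives $\Q_\theta(|X-\Gamma'(\theta)|\le4\sigma)\ge1/2$. Moreover, $\Gamma'(\theta)\ge e^{-2}\theta\sigma^2$ and $\theta\Gamma'(\theta)-\Gamma(\theta)\le4\theta^2\sigma^2$. Hence
\[\Q\big(X\ge e^{-2}\theta\sigma^2-4\sigma\big)\ge\tfrac12\exp(-4\theta^2\sigma^2-4\theta\sigma).\]
Choose $\theta=\epsilon\sqrt{\log N}/\sigma$, with $\epsilon$ a small constant. Then $\theta\le1$, the right side is at least $L^{-1/2}$, and the threshold on the left is at least $c_1\log N$.
\end{proof}

\section{Proof of Theorem \ref{thm2}: the upper bound}\label{sec:uniform}
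For real $E$, let $Z(E)$ be the number of $y>0$ with $\Re f(E+iy)=0$. This quantity does not involve $t$.

\begin{lemma}\label{lma:zeros}
Condition on eigenvalues $\lambda_j\in(-3,3)$ satisfying \eqref{eq:rigidity}. For every $|E|\le3$, we have $Z(E)\le C\log N$ with conditional probability at least $1-CN^{-3}$.
\end{lemma}

The upper bound follows quickly. Along the ray $E+iy$, $y>0$, the function $1-itf$ has positive real part, and $1+itf$ meets the real axis $Z(E)$ times. So the increment of $\arg B$ is at most $\pi(Z(E)+2)$ in absolute value. By \eqref{eq:linear} and \eqref{eq:phieta},
\[|D(NE)|\le\tfrac12Z(E)+2,\]
except for the at most $Z(E)$ values of $t$ for which an eigenvalue lies on the ray. Apply the lemma to all $E\in N^{-1}\mathbf Z\cap[-3,3]$. Both counting functions in $D$ are monotone, and each cell of this grid contains $O(\log N)$ of the $\lambda_j$, by \eqref{eq:rigidity}. So with high probability $\Delta_N(t)\le C\log N$ for all but finitely many $t$. The inequalities \eqref{eq:defect} extend to the remaining $t$ by continuity.

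\begin{proof}[Proof of Lemma \ref{lma:zeros}]
We use Jensen's formula on dyadic scales, in the manner of Littlewood and Offord \cite{LO} for real zeros of random polynomials. Events of probability $O(N^{-3})$ are discarded without comment.

The squared overlaps of $v$ with the eigenvectors of $H$ may be written as $\xi_j/\sum_l\xi_l$, where the $\xi_j$ are independent standard exponential variables, independent of the eigenvalues. We may assume $\sum\xi_j\le2N$. Then $Z(E)$ is the number of positive zeros of
\[R(\eta)=\sum_j\frac{\xi_ja_j}{a_j^2+\eta^2},\qquad a_j=N(\lambda_j-E).\]
We compare $R$ with
\[R_{sc}(\eta)=\int_0^\infty\big(\rho_{sc}(E+a/N)-\rho_{sc}(E-a/N)\big)\frac a{a^2+\eta^2}\dd a,\]
which equals $\Re m_{sc}(E+i\eta/N)$ for $\eta>0$. Let $\eta_k=2^k$. Choose $k_0,k_1$ minimal with $\eta_{k_0}\ge C_0\log N$ and $\eta_{k_1}\ge100N$, where $C_0$ is a large constant. By \eqref{eq:rigidity} and integration by parts, for $k\ge k_0$ and $|\arg\eta|\le3/2$,
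\begin{equation}\label{eq:mean}
\#\{j:|a_j|\le\eta_k\}\le C\eta_k,\qquad|\E R(\eta)-R_{sc}(\eta)|\le\frac{C\log N}{|\eta|}.
\end{equation}

\medskip\noindent\emph{Small and large $\eta$.} Each of $R(\eta_{k_0})$ and $R(\eta_{k_1})$ has a coefficient of modulus at least $c/N$. Their densities are thus at most $CN$, and we may assume that both have modulus at least $N^{-4}$. The function
\[R(\eta)\prod_{|a_j|\le10\eta_{k_0}}\frac{a_j^2+\eta^2}{a_j^2+\eta_{k_0}^2}\]
is holomorphic on $|\eta|\le5\eta_{k_0}$. It is bounded there by $N^C$, because the product has $O(\log N)$ factors. Jensen's formula centered at $\eta_{k_0}$ shows that $R$ has $O(\log N)$ zeros in $(0,\eta_{k_0}]$. Similarly, $\eta^2R(\eta)$ is holomorphic and bounded by $N^C$ as a function of $s=\eta_{k_1}/\eta$ on $|s|\le5$. So there are $O(\log N)$ zeros in $[\eta_{k_1},\infty)$.

\medskip\noindent\emph{Intermediate $\eta$, for $|E|\ge1$.} Here $|R_{sc}|\ge c$ on $(0,\eta_{k_1}]$. For $\eta\ge\eta_{k_0}$, the coefficients of the $\xi_j$ in $R(\eta)$ are at most $1/\eta$ in modulus, and their squares sum to at most $C/\eta$. By Bernstein's inequality, $|R(\eta)-\E R(\eta)|>c/4$ has probability at most $2e^{-c'\eta}$. Use a grid of mesh $N^{-2}$, the bound $|R'|\le2N$, and \eqref{eq:mean}. For $C_0$ large, they show that $R$ has no zero in $[\eta_{k_0},\eta_{k_1}]$.

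\medskip\noindent\emph{Intermediate $\eta$, for $|E|\le1$.} For $k_0\le k<k_1$, put
\[\Omega_k=\{\eta_ke^s:s\in\C,\ |s|\le1\},\qquad M_k=\sqrt{\eta_k}\sup_{\Omega_k}|R-R_{sc}|,\qquad X_k=\sqrt{\eta_k}\,R(\eta_k).\]
The weight in the definition of $R_{sc}$ has constant sign, since $\rho_{sc}$ is even and unimodal. Hence $\sup_{\Omega_k}|R_{sc}|\le C|R_{sc}(\eta_k)|$, and so
\[\sup_{\Omega_k}|R|\le C|R(\eta_k)|\,(1+M_k/|X_k|).\]
By Jensen's formula in the variable $s$, the number of zeros in $[\eta_k,\eta_{k+1}]$ is at most
\[C\big(1+M_k+\log^+(1/|X_k|)\big).\]
It remains to show that the last two terms have sums $O(\log N)$.

Write $R-\E R=\sum_{l=k_0}^{k_1}R_l$. Here $R_{k_0}$ collects the terms with $|a_j|\le\eta_{k_0}$, and $R_l$ those with $\eta_{l-1}<|a_j|\le\eta_l$ for $l>k_0$. On $\{\eta_ke^s:|s|\le3/2\}$, \eqref{eq:mean} gives $\E|R_l|^2\le C\eta_l/\max(\eta_k,\eta_l)^2$. By the mean value inequality, the independent variables
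\[Z_l=\sum_k\sqrt{\eta_k}\sup_{\Omega_k}|R_l|\]
satisfy $\E Z_l\le C\sum_k2^{-|k-l|/2}\le C$. Each $Z_l$ is a seminorm of the log-concave vector $(\xi_j-1)_j$, so Borell's lemma \cite{Bor} gives $\E e^{cZ_l}\le2$. Since $k_1=O(\log N)$, Markov's inequality allows us to assume $\sum_lZ_l\le C\log N$. With \eqref{eq:mean}, this yields $\sum_kM_k\le C\log N$.

Finally, write $X_k=\langle\xi,\mathbf w_k\rangle$. By \eqref{eq:rigidity}, at least $c\eta_k$ of the $|a_j|$ lie in $[\eta_k/400,\eta_k/200]$, so $\|\mathbf w_k\|\ge c$. For $k\le l$,
\[|\langle\mathbf w_k,\mathbf w_l\rangle|\le\sqrt{\eta_k\eta_l}\sum_j\frac1{a_j^2+\eta_l^2}\le C2^{-(l-k)/2}.\]
Split the indices $k$ into residue classes modulo a large constant. Within a class, the Gram matrix of the $\mathbf w_k$ is at least $c$ times the identity. If a vector has independent coordinates with densities at most $1$, its orthogonal projection on any $d$-dimensional subspace has density at most $C^d$ \cite[Theorem 1.1]{RV}. So any $d$ of the $X_k$ from one class have joint density at most $C^d$. Expanding the product over a class, we find
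\[\E\prod_k\big(1+|X_k|^{-1/2}\mathbf 1_{|X_k|\le1}\big)\le C^{k_1}.\]
Markov's inequality now gives $\sum_k\log^+(1/|X_k|)\le C\log N$.
\end{proof}

\section{Proof of Proposition \ref{prop:compare}}\label{sec:compare}
Let $\Q_V^s$ be the measure $\Q_{V,g}$ conditioned on $Y=s$. It does not depend on $g$. By \eqref{eq:density}, if we condition all the $\zeta_j$ to lie in $S$, their law is $\Q_{\mathcal V}^{Nt}$. If we condition on there being exactly one point $\zeta_*$ outside $S$, and on its value, the law of the others is $\Q_V^s$ with
\begin{equation}\label{eq:conditioned}
V=\{F\in\mathcal V:F(\zeta_*)=0\},\qquad s=Nt-\Im\zeta_*.
\end{equation}
We have to remove the conditioning on $Y$.

\subsection{The distribution of $Y$}
Integrate \eqref{eq:Q} over the real parts, using Plancherel's theorem. The imaginary parts then have density proportional to
\[\int|\det(\widehat F_k(u_j))|^2\prod_je^{-2(g+u_j)y_j}\dd u.\]
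They can therefore be sampled in two steps. First draw $(u_j)$ from the determinantal process of $\sqrt\omega\,\widehat V\subset L^2(\R)$, with $\omega$ as in \eqref{eq:omega}. Then draw independent exponential variables $y_j$ of rates $2(g+u_j)$, restricted to $(0,h)$. By \eqref{eq:tail}, all $u_j$ lie in $[-b_N,b_N]$ except with probability $e^{-\sqrt N}$. We claim that
\begin{equation}\label{eq:Y}
\E^\Q Y=N\big(g-\sqrt{g^2-1}\big)+O\Big(\frac{\sqrt N\log N}{(g-1)^2}+\frac1{g-1}\Big),\qquad\Var Y\le\frac{CN}{(g-1)^2}.
\end{equation}
The second bound follows from $\Var Y\le\E^\Q\sum y_j^2$, which is a consequence of \eqref{eq:dpp}.

For the first, let $\phi(u)=1/(2(g+u))$ on $[-b_N,b_N]$, extended continuously by constants. Its Lipschitz constant is at most $A=2(g-1)^{-2}$. Up to an error smaller than every power of $N$, $\E^\Q Y$ equals $\E\sum\phi(u_j)$. Replacing $V$ by $\mathcal V$ adds a projection of rank at most one, and changes this expectation by at most $\sup\phi\le1/(g-1)$.

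For $V=\mathcal V$, the law of $(u_j)$ is that of the spectrum of $H/2$, tilted by $\prod\omega(u_j)$. On $[-b_N,b_N]^N$ the relative density is at most $(C/\kappa)^N$. By \eqref{eq:rigidity}, the median of $\tr\phi(H/2)$ is within $CA\log N$ of
\[N\int\phi(E/2)\rho_{sc}(E)\dd E=N\big(g-\sqrt{g^2-1}\big).\]
By Gaussian concentration, a deviation of $A\sqrt N\log N$ from the median has probability at most $2\exp(-cN\log^2N)$. This remains negligible after tilting, and \eqref{eq:Y} follows.

\subsection{Noncritical couplings}
By Lemma \ref{lma:local}, we may assume that all configurations in $\mathcal E$ lie below height $h/2$. It then suffices to bound $\Q_V^s(\mathcal E)$ when $s=(1+o(1))N\tau$, and either $V=\mathcal V$, or $V$ is given by \eqref{eq:conditioned} with $\Im\zeta_*\ge cN$. Note that $g_t-\sqrt{g_t^2-1}=\tau$. By \eqref{eq:Y} and the intermediate value theorem, there is $g=(1+o(1))g_t$ with $\E^\Q Y=s$. In particular, $gs$ is comparable to $N$.

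\medskip\noindent\emph{Lower bound for the density of $Y$.} Let $\varrho$ be this density. By Chebyshev's inequality, with probability at least $1/2$, all $|u_j|$ are at most $b_N$ and $|\E(Y\mid u)-s|\le C\sqrt N/g$. Given such $u$, the variables $gy_j$ are independent truncated exponentials, with rates in $[c,C]$. Removing the truncation changes the density of their sum by $O(e^{-\sqrt N})$. The characteristic functions are then bounded by $(1+c\xi^2)^{-1/2}$, so Fourier inversion gives the local central limit theorem for the sum, uniformly in the rates. We obtain
\begin{equation}\label{eq:llt}
\varrho(s)\ge cg/\sqrt N\ge c'\sqrt N/s.
\end{equation}

\medskip\noindent\emph{Convexity.} Fix a configuration $(x_j+iy_j)$ in $\mathcal E$ with $Y=s$. Let $J(r)$ be the density \eqref{eq:Q} at $(x_j+ie^ry_j)$, multiplied by the Jacobian $e^{(M-1)r}$. Up to an affine function of $r$,
\begin{align*}
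\log J(r)={}&\sum_{j<k}\log\big((x_j-x_k)^2+e^{2r}(y_j-y_k)^2\big)+\frac{e^{2r}}{2N}\sum_jy_j^2\\
&-2gse^r+\sum_j\log|x_j+ie^ry_j-\zeta_*|^2,
\end{align*}
where the last sum is absent if $V=\mathcal V$. The first line is convex in $r$. The second has second derivative $O(N)$ for $|r|\le N^{-1/2}$. Therefore $J(0)\le C(J(r)+J(-r))$ in this range. Integrating over $\mathcal E\cap\{Y=s\}$ and averaging over $r$, we get
\[\varrho(s)\Q_V^s(\mathcal E)\le C\sqrt N\int_{|r|\le N^{-1/2}}\varrho(se^r)\,\Q_V^{se^r}\big(\mathcal E^{1/\sqrt N}\big)\dd r\le\frac{C\sqrt N}s\,\Q_{V,g}\big(\mathcal E^{1/\sqrt N}\big).\]
With \eqref{eq:llt}, this proves Part (1).

\subsection{The critical coupling}
By Lemma \ref{lma:local} (2), we may assume that $\mathcal E$ consists of configurations of $N$ points in $S$. Let $\Q=\Q_{\mathcal V,1+\kappa}$ and $\mathcal E'=\mathcal E^{3\sqrt\kappa}$. By \eqref{eq:Y}, we have $\Q(1-2\sqrt\kappa\le Y/N\le1)\ge1/2$. So there is $r\in[0,3\sqrt\kappa]$ with
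\[\Q_{\mathcal V}^{Ne^{-r}}(\mathcal E')\le2\Q(\mathcal E').\]
By \eqref{eq:density}, $\log p_{e^r}(x,w)+Ne^{2r}/2$ is convex in $r$. Hence $p_1\le e^{CNr^2}\sqrt{p_{e^r}\,p_{e^{-r}}}$. Let $\mathcal A$ be the set of $(x,w)$ whose scaled configuration at $t=1$ lies in $\mathcal E$. At $t=e^{-r}$, the same $(x,w)$ gives a configuration in $\mathcal E'$. Since $p_{e^r}$ has total mass one, the Cauchy--Schwarz inequality gives
\[\int_{\mathcal A}p_1\le e^{CN\kappa}\Big(\int_{\mathcal A}p_{e^{-r}}\Big)^{1/2}\le e^{CN\kappa}\,\Q_{\mathcal V}^{Ne^{-r}}(\mathcal E')^{1/2}.\]
This proves Part (2).\qed

\appendix
\section{The Carleman operator on an interval}\label{sec:carleman}
For a fixed interval, the exponential decay rate in Lemma \ref{lma:carleman} goes back to Widom \cite{Wi}. We give a proof because we need uniformity in $g$. Write $[\alpha,\beta]=[g-b,g+b]$, and note that $\tr\mathcal C=\frac12\log(\beta/\alpha)\le C$.

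\medskip\noindent\emph{Upper bound.} We follow Beckermann and Townsend \cite{BT}. By Zolotarev's theorem, in the quantitative form given there, there are $p_1,\ldots,p_m\in[\alpha,\beta]$ such that $r(u)=\prod_j(u-p_j)/(u+p_j)$ satisfies
\[\max_{[\alpha,\beta]}r^2\le4\exp\Big(-\frac{\pi^2m}{\mu(\alpha/\beta)}\Big)=4e^{-2\mu m}.\]
The equality follows from \eqref{eq:landen}. Since $r(u)r(-u)=1$, the kernel $(1-r(u)r(u'))/(u+u')$ is a polynomial of degree less than $m$ in each variable, divided by $\prod_j(u+p_j)(u'+p_j)$. Thus $\mathcal C-r\,\mathcal C\,r$ has rank at most $m$, and $s_{m+1}\le4e^{-2\mu m}s_1$.

\medskip\noindent\emph{Lower bound.} Let $E_n$ be the $n$th elementary symmetric function of the $s_m$. By the formulas of Fredholm and Cauchy,
\[E_n=\int_{\alpha<u_1<\ldots<u_n<\beta}\ \prod_j\frac1{2u_j}\prod_{j\ne k}\frac{|u_j-u_k|}{u_j+u_k}\dd u.\]
The map $u\mapsto(u-\alpha)/(u+\alpha)$ sends the right half-plane slit along $[\alpha,\beta]$ onto the unit disc slit along $[0,b/g]$. This is the Gr\"otzsch ring, which is conformally equivalent to the annulus $e^{-\mu}<|z|<1$. The minimal Green energy of $[\alpha,\beta]$ in the right half-plane is therefore $\mu$ (see \cite{ST}). In other words, some probability measure $\pi_0$ on $[\alpha,\beta]$ satisfies
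\[\iint\log\frac{u+u'}{|u-u'|}\,\pi_0(\mathrm du)\,\pi_0(\mathrm du')=\mu.\]
Averaging over $n$ independent samples from $\pi_0$, we find points $v_1<\ldots<v_n$ with
\[\prod_{j\ne k}\frac{|v_j-v_k|}{v_j+v_k}\ge e^{-\mu n^2}.\]

Restrict the integral for $E_n$ to the points $u_j=(1-1/n)v_j+w_j/n$, where $\alpha<w_1<\ldots<w_n<\beta$. They fill a set of volume $(2b/n)^n/n!$. On this set $|u_j-u_k|\ge(1-1/n)|v_j-v_k|$ and $u_j\le(1+C/n)v_j$. Hence
\[E_n\ge\exp\big(-\mu n^2-Cn(\mu+\log n)\big).\]
On the other hand, separate the terms of $E_n$ which involve an index larger than $n^3$. The upper bound on the $s_m$ gives
\[E_n\le n^{3n}s_1\cdots s_n+C^ne^{-2\mu n^3}.\]
For $n\ge C$, the last term is less than half of the lower bound for $E_n$. This proves Lemma \ref{lma:carleman}.\qed

\end{document}
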